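# A Short Proof that Differential Weighting Solves Least Squares Problems with Equality and Nonnegativity Constraints

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Haskell and Hanson solve a least squares problem with equality and nonnegativity constraints by giving the least squares equations a small weight $\varepsilon$ and applying the Lawson–Hanson Algorithm NNLS. Their main theorem concerns exact arithmetic, with ties broken by the smallest index. It says that if the constraints are feasible, the output converges to a solution as $\varepsilon\to0$. No rank condition is imposed.

We give a shorter proof. For small $\varepsilon$ the output is a rational function of $\varepsilon^2$, and one inequality shows both that this function has no pole at zero and that its value there is a solution. No limit theory for weighted least squares is needed. The rate $O(\varepsilon^2)$ comes with the proof. Two small examples show why the proof must use more than optimality of the output.

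## 1. INTRODUCTION

This note gives an elementary proof of the convergence theorem behind the weighting method of Haskell and Hanson [1], [2] for the following problem.

(1) Problem NNLSE

$$\text{minimize } \|Ax-b\| \quad\text{subject to}\quad Ex=f,\quad x\ge0 .$$

Here $E$ and $A$ are real matrices with $n$ columns and arbitrary ranks, and all norms are euclidean. As in Section 2 of [1], every variable is constrained to be nonnegative.

The method replaces Eq. (1) by a weighted problem with nonnegativity constraints only, and solves that problem by Algorithm NNLS of [3]. Lemma 4 of [1] asserts that, when Eq. (1) is feasible, the vector so obtained has a limit as the weight tends to zero, and that the limit solves Eq. (1). The delicate part is the existence of the limit. The weighted problem can have an unbounded set of solutions, and the usual penalty function argument [4] shows only that cluster points, if there are any, solve Eq. (1).

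Section 2 contains the proof. Section 3 verifies the classical properties of Algorithm NNLS that both this proof and [1] use, so that nothing rests on a citation. It also treats infeasible constraints and free variables. Section 4 gives two examples.

The proof in the report [1], whose numbering we follow, has three stages:

- It shows that the positive components of the output eventually form a fixed set (Lemma 1).
- It obtains a limit on that set from the analysis of weighted least squares in Chapter 22 of [3] (Lemma 2).
- It identifies the limit by penalty inequalities (Lemmas 3 and 4).

The limit needed in the second stage has since been studied with the generalized singular value decomposition [5], the QR decomposition [6] and layered least squares [7]. The shortest route to it that we know uses the Cauchy–Binet formula to write a weighted solution as a convex combination of solutions of square subsystems; see [8] and [9], Section 3.1. These results concern problems without sign constraints, so substituting one of them leaves all three stages in place.

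The observation made here is that **the second stage can be deleted**. The argument of the first stage already makes the output a rational function. The inequality of the third stage, if used first, makes that function bounded. A bounded rational function has a limit.

The ingredients are not new. Freezing the decisions of the algorithm for small $\varepsilon$ is the idea of Lemma 1 of [1], where meromorphic functions are used. Rational functions of a parameter were used in a similar way by Blackwell [10] and, for the simplex method, by Jeroslow [11]. Our Eq. (3) is the classical penalty inequality, which appears in Lemma 3 of [1].

## 2. CONVERGENCE OF DIFFERENTIAL WEIGHTING

For $\varepsilon>0$ the weighted problem is

(2) Problem WNNLS

$$\text{minimize } \|A_\varepsilon x-b_\varepsilon\| \quad\text{subject to } x\ge0,\qquad A_\varepsilon=\begin{bmatrix}E\\ \varepsilon A\end{bmatrix},\quad b_\varepsilon=\begin{bmatrix}f\\ \varepsilon b\end{bmatrix}.$$

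Let $u_\varepsilon$ be the output of the following algorithm, run in exact arithmetic with $C=A_\varepsilon$ and $d=b_\varepsilon$.

**Algorithm NNLS** ([3], Chapter 23). Start with $P=\emptyset$ and $x=0$.

1. Set $w=C^T(d-Cx)$. If $w\le0$, stop and output $x$. Otherwise add to $P$ the smallest index $j$ at which $w_j$ is largest.
2. Let $z$ minimize $\|Cz-d\|$ among vectors that vanish outside $P$. If $z_i>0$ for all $i\in P$, set $x=z$ and go to Step 1.
3. Set $\alpha=\min\{x_i/(x_i-z_i): i\in P,\ z_i\le0\}$ and replace $x$ by $x+\alpha(z-x)$. Delete from $P$ every $i$ with $x_i=0$, and go to Step 2.

We use three classical properties, valid for every $C$ and $d$ and verified in Section 3.1.

- **(P1)** At all times $x$ vanishes outside $P$, and the columns of $C$ indexed by $P$ are linearly independent.
- **(P2)** The algorithm stops within $N$ steps, where $N$ depends only on $n$.
- **(P3)** The output minimizes $\|Cx-d\|$ over $x\ge0$.

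**Lemma 1**

*For all sufficiently small $\varepsilon>0$ the algorithm stops with the same set $P$, and $u_\varepsilon=r(\varepsilon^2)$ for one vector $r$ of rational functions.*

Proof: Put $t=\varepsilon^2$. The data enter only through

$$G=C^TC=E^TE+tA^TA,\qquad g=C^Td=E^Tf+tA^Tb .$$

Indeed $w=g-Gx$, and $z$ is found from the normal equations $G_{PP}z_P=g_P$, which are nonsingular by (P1). So each step consists of finitely many rational operations and comparisons.

Suppose that for all $t$ in some interval $(0,\delta)$ the algorithm is about to execute the same step with the same $P$, and that the quantities computed so far are rational functions of $t$. This holds at the start. A rational function is either identically zero or of one strict sign for all small $t>0$. Hence, after $\delta$ is decreased, each comparison in this step has the same outcome throughout $(0,\delta)$, and the new quantities are again rational. The supposition therefore passes to the next step. By (P2), $\delta$ is decreased at most $N$ times before the algorithm stops. ∎

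**Theorem 2** (Lemma 4 of [1], with a rate)

*Suppose that $V=\{v\ge0: Ev=f\}$ is nonempty. Then*

*(a) $u_0=\lim_{\varepsilon\to0+}u_\varepsilon$ exists, $u_0\ge0$, and $u_\varepsilon=u_0+O(\varepsilon^2)$;*

*(b) $Eu_0=f$;*

*(c) $\|Au_0-b\|=\min_{v\in V}\|Av-b\|$.*

Proof: For every $v\in V$, property (P3) gives

$$\varepsilon^{-2}\|Eu_\varepsilon-f\|^2+\|Au_\varepsilon-b\|^2\le\|Av-b\|^2 . \tag{3}$$

Part (a). Let $M=\begin{bmatrix}E\\A\end{bmatrix}$. By Eq. (3), $Mu_\varepsilon$ stays bounded as $\varepsilon\to0$. Since $M$ and $A_\varepsilon$ differ by a nonsingular row scaling, (P1) shows that the columns of $M$ indexed by the fixed set $P$ of Lemma 1 are independent. As $u_\varepsilon$ vanishes outside $P$, it too stays bounded. So $r$ has no pole at $0$, and $u_\varepsilon=r(0)+O(\varepsilon^2)$. The limit $u_0=r(0)$ is nonnegative because each $u_\varepsilon$ is.

Parts (b) and (c). Let $\varepsilon\to0$ in Eq. (3). The first term forces $Eu_0=f$, so $u_0\in V$. The second gives $\|Au_0-b\|\le\|Av-b\|$ for every $v\in V$. ∎

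This completes the proof. In particular $\|Au_0-b\|=\|Au'-b\|$ for every solution $u'$ of Problem NNLSE, which is the form of (c) stated in [1].

## 3. THE NNLS ALGORITHM AND TWO EXTENSIONS

### 3.1. Verification of the Classical Properties

The argument is that of Lawson and Hanson [3], Chapter 23. It concerns one fixed problem and involves neither weights nor limits.

Write $F(x)=\|Cx-d\|^2$. With $w=C^T(d-Cx)$, every $y$ satisfies

$$F(y)=F(x)-2w^T(y-x)+\|C(y-x)\|^2 . \tag{4}$$

We show by induction that on each arrival at Step 1 the columns indexed by $P$ are independent, $x$ is the minimizer of $F$ among vectors vanishing outside $P$, and $x_i>0$ for $i\in P$. This is true initially. When it is true, the normal equations give $w_i=0$ for $i\in P$. (Thus it makes no difference that [3] inspects only indices outside $P$ in Step 1.)

Suppose that $j$ is added, so $w_j>0$. The residual $d-Cx$ is orthogonal to the old columns but not to column $j$, so the enlarged set of columns is independent. Deletions preserve independence.

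By Eq. (4), a small increase of $x_j$ lowers $F$, so the next $z$ has $F(z)<F(x)$. Taking $y=z$ in Eq. (4) then gives $w_jz_j=w^T(z-x)>0$, so $z_j>0$. Consequently every index competing for the minimum in Step 3 has $x_i>0$. On the first execution this is because $j$ does not compete, and on later ones because zero components have been deleted. Hence $0<\alpha\le1$, the new $x$ is nonnegative, and at least one index leaves $P$.

By convexity, no move of $x$ toward $z$ increases $F$, and the first move after Step 1 decreases it strictly. After at most $n$ executions of Step 3 we therefore return to Step 1, with the induction hypothesis restored and with $F$ smaller. This proves (P1).

At Step 1 the set $P$ determines $x$, so no set occurs there twice. This proves (P2) with $N=(2n+2)2^n$.

On stopping, $w\le0$ and $w^Tx=0$, so Eq. (4) gives $F(y)\ge F(x)$ for all $y\ge0$. This proves (P3).

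### 3.2. Infeasible Constraints and Free Variables

Lemma 2 of [1] asserts the existence of the limit without assuming feasibility. The same proof covers that case and identifies the limit.

Let $\rho$ be the minimum of $\|Ex-f\|$ over $x\ge0$. It is attained, by (P2) and (P3) with $C=E$ and $d=f$. Redefine $V$ as the set of nonnegative vectors attaining it. For $v\in V$, Eq. (3) becomes

$$\varepsilon^{-2}\left(\|Eu_\varepsilon-f\|^2-\rho^2\right)+\|Au_\varepsilon-b\|^2\le\|Av-b\|^2 ,$$

and both terms on the left are still nonnegative. The proof of Theorem 2 now gives (a) and (c) as stated, and (b) in the form $\|Eu_0-f\|=\rho$.

If $x_1,\dots,x_\ell$ are free in sign, write each as a difference of two nonnegative variables. This is a linear substitution $x=S\tilde x$ that maps $\{\tilde x\ge0\}$ onto $\{x: x_i\ge0 \text{ for } i>\ell\}$. Let $\tilde u_\varepsilon$ be the output of Algorithm NNLS for the matrices $ES$ and $AS$. Theorem 2 needs no rank condition, so it applies to these matrices. If the problem with free variables is feasible, $S\tilde u_\varepsilon$ thus converges to a solution of it.

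## 4. ILLUSTRATIVE EXAMPLES

Besides optimality, the proof uses two facts about the output: it is rational for small $\varepsilon$, and it is supported on independent columns. Neither can simply be dropped. In both examples $f=1$, $b=0$ and $t=\varepsilon^2$.

### 4.1. Independent Columns without Rationality

Let $E=A=[\,1\ \ 1\,]$. The solutions of Problem WNNLS are the $x\ge0$ with $x_1+x_2=1/(1+t)$. Step 1 begins with a tie, and the smallest index gives

$$u_\varepsilon=\bigl(1/(1+t),\,0\bigr)^T\longrightarrow(1,0)^T .$$

So the order $\varepsilon^2$ in Theorem 2 cannot be improved.

If the tie were resolved in favor of index 2 whenever $\varepsilon$ is irrational, (P1)–(P3) would still hold. The output would then cluster at both $(1,0)^T$ and $(0,1)^T$. Any proof of the theorem must therefore take account of how the algorithm makes its choices, as Lemma 1 does.

### 4.2. Rationality without Independent Columns

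Let $E=A=[\,1\ \ {-1}\,]$. The vector

$$\bigl(1/(1+t)+1/t,\ \ 1/t\bigr)^T$$

solves Problem WNNLS for every $t>0$ and is rational in $t$, but it is unbounded as $t\to0$. Its support indexes two dependent columns. Algorithm NNLS returns $(1/(1+t),0)^T$ instead.
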